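# A Nearly Tight Pass–Space Tradeoff for Optimal Lightpath Establishment on Complete Binary Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xue, Zhang, Tang and Thulasiraman compute a set of link-disjoint lightpaths carrying maximum traffic on an $n$-node tree of maximum degree $\mathcal D$ in $O(n^2+n\mathcal D^2)$ time. For bounded degree this is linear in the size of the traffic matrix, but their algorithm chooses the order in which it reads the matrix. We study the memory needed when the demands are instead read $p$ times in an adversarial order. On a complete binary tree, every bounded-error randomized algorithm that finds the exact optimum needs $n^{1+1/(2^p-1)}/(2^{O(p)}\log^3 n)$ bits, even if every demand is 0 or 1. On the same trees, with polynomially bounded integer demands, their algorithm can be reorganized to use $O(n^{1+1/(2^p-1)})$ words and $O(pn^2)$ time. Hence, with $O(n\log^a n)$ bits for any fixed $a\ge2$, the optimal number of passes on these trees is $\log_2\log_2 n-\log_2\log_2\log_2 n\pm O(1)$.**

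***Index Terms*— WDM networks, disjoint paths, streaming algorithms, lower bounds.**

## I. Introduction

In a wavelength-division multiplexed (WDM) network, lightpaths on the same wavelength cannot share a link. Routing and wavelength assignment heuristics therefore often fill one wavelength at a time with link-disjoint paths that carry as much traffic as possible. On a tree, this step is the *optimal lightpath establishment on tree* (**OLET**) problem.

Garg, Vazirani and Yannakakis [6] solved the case of binary demands. Datta *et al.* [4] solved the general case in $O(n^4+n\mathcal D^3)$ time, where $n$ is the number of nodes and $\mathcal D$ is the maximum degree. Xue *et al.* [14] reduced the time to $O(n^2+n\mathcal D^2)$ by saving partial results during a bottom-up traversal. For $\mathcal D=O(\sqrt n)$ and a traffic matrix given in full, this time cannot be improved, since a single nonzero demand may be anywhere in the matrix.

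What can still be improved is memory. The algorithm of [14] uses each demand once, but only after it has processed the nodes below the lowest common ancestor of the two end nodes. Demands that arrive too early must be stored or read again. On a complete binary tree, the obvious choices are one pass with $\Theta(n^2)$ words, or $\Theta(\log n)$ passes with $O(n)$ words.

In this paper, we determine the tradeoff between these extremes for complete binary trees. With polynomially bounded integer demands, $p$ passes and $O(n^{1+1/(2^p-1)})$ words suffice. The exponent is $2,\ 4/3,\ 8/7$ for one, two and three passes. Our main result is that, for adversarial order, no exact algorithm can lower this exponent for any fixed $p$. The bound is unconditional, allows randomization, and needs only binary demands.

The closest earlier results concern other problems. The same exponent governs the streaming construction of a longest increasing subsequence, as a function of its length [7], [11]. Assadi, Konrad, Naidu and Sundaresan [1] proved an $n^{1+1/(2^p-1)-o(1)}$ lower bound for maximal independent set, using specially constructed extremal graphs. In our setting, the conflicts between paths are fixed by the tree. Streaming selection of disjoint paths on a line was studied in [5]. The reachability bound of Guruswami and Onak [8] also applies to **OLET** on a line, but it cannot extend to complete binary trees (Section III). We know of no earlier superlinear multi-pass bound for these trees.

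Our algorithm uses the squaring schedule of Valiant's parallel maximum finding [13]. Our lower bound follows the outline of pointer chasing arguments [12], with Chang's lemma [2], [9] as the main tool. The difficulty is that there are many pointers, and the memory is large enough to learn some of them early. We use the tree to compute parities that tolerate this partial knowledge.

Section II gives the definitions and Section III the algorithm. Section IV constructs the hard instances, and Section V proves the lower bound. Section VI concludes.

## II. Definitions and Notations

Let $T$ be a rooted tree with $n\ge2$ nodes, root $r$ and height $h$. The subtree rooted at $u$ is $T(u)$. Logarithms and the entropy $H$ are in base 2.

*Definition 2.1:* Each pair of nodes has an integer **demand** $w(\alpha,\beta)=w(\beta,\alpha)\ge0$. A path earns the demand of its end nodes. The **gain** of a forest is the largest total earned by link-disjoint paths in it. Following [14], $\mathcal G(u)$ is the gain of $T(u)$. For $\alpha\in T(u)$, $\mathcal P(u,\alpha)$ is the gain of $T(u)$ after the links between $u$ and $\alpha$ are deleted. **OLET** asks for link-disjoint paths that earn $\mathcal G(r)$.

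*Lemma 2.1 ([14]):* At a leaf $v$, $\mathcal G(v)=\mathcal P(v,v)=0$. For a node $u$ with children $x_1,\dots,x_K$, put

$$m_{kk}=\max_{\gamma\in T(x_k)}\{w(u,\gamma)+\mathcal P(x_k,\gamma)\},\tag{1}$$

$$m_{kl}=\max_{\alpha\in T(x_k),\,\beta\in T(x_l)}\{w(\alpha,\beta)+\mathcal P(x_k,\alpha)+\mathcal P(x_l,\beta)\}\quad(k\ne l).\tag{2}$$

Let $G_u$ be the complete graph on the children with weights $m_{kl}$, together with a pendant edge of weight $m_{kk}$ at each $x_k$. Then $\mathcal G(u)=\mathcal P(u,u)$ is the maximum weight of a matching in $G_u$, and

$$\mathcal P(u,\alpha)=\mathcal P(x_k,\alpha)+M(u,x_k)\quad\text{for }\alpha\in T(x_k),\tag{3}$$

where $M(u,x_k)$ is the maximum weight of a matching in $G_u-x_k$. By the method of [3], these $K+1$ matchings take $O(K^3)$ time in total. From the matchings and the pairs attaining (1) and (2), the procedure **OLET-DOWN** of [14] constructs optimal paths in $O(n)$ time. □

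*Definition 2.2:* A **$p$-pass algorithm** knows $T$ and reads a list of triples $(\alpha,\beta,w(\alpha,\beta))$ from beginning to end $p$ times. The order is adversarial and is the same in every pass. Each pair occurs at most once, and absent pairs have demand 0. The output is produced from the final memory state. A word has $O(\log n)$ bits. In the lower bound, computation and random bits are free.

We need a conditional form of Chang's lemma [2]. The proof is that of Impagliazzo, Moore and Russell [9].

*Lemma 2.2:* Let $A$ be a random vector in $\mathbb F_2^k$, let $Z$ be a random variable, and let $\theta>0$. Define the **bias** of $a\in\mathbb F_2^k$ given $Z$ as $\mathbb E\,\big|\mathbb E[(-1)^{\langle a,A\rangle}\mid Z]\big|$. The vectors of bias greater than $\theta$ span a space of dimension at most $2(k-H(A\mid Z))/\theta^2$.

PROOF. A $\pm1$ variable of mean $b$ has entropy at most $1-b^2/2$. By convexity of $b^2$, bias greater than $\theta$ implies $H(\langle a,A\rangle\mid Z)\le1-\theta^2/2$. Extend $d$ linearly independent such vectors to a basis. The inner products with this basis determine $A$, so subadditivity gives $H(A\mid Z)\le k-d\theta^2/2$. □

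## III. A $p$-Pass Algorithm for OLET

The increment in (3) is the same for all $\alpha\in T(x_k)$. Once a subtree has been processed, the differences between the values of its nodes therefore never change. We can thus select the best demand between two processed subtrees before processing anything above them.

Let $q=\lceil n^{1/(2^p-1)}\rceil$ and $b_j=q^{2^j-1}$, so that $b_0=1$, $b_j=qb_{j-1}^2$ and $b_p\ge n$. Leaves have **stage** 0. A node $u$ has stage $j\ge1$ if $b_{j-1}<|T(u)|\le b_j$.

In pass $j$, a **region** is a maximal subtree $T(u)$ with $u$ of stage $j$. It is partitioned into **atoms**. These are its single nodes of stage $j$, and its maximal subtrees $T(a)$ with $a$ of lower stage.

**Algorithm 1** OLET-STREAM$(T,p)$

- **Step_1** Set $j:=1$ and $\lambda(\alpha):=0$ for every node $\alpha$.
- **Step_2** For every two distinct atoms $A,B$ of one region, create a record $(\alpha,\beta,0)$, where $\alpha\in A$ and $\beta\in B$ maximize $\lambda$. The *score* of a triple $(\alpha,\beta,t)$ is $t+\lambda(\alpha)+\lambda(\beta)$.
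- **Step_3** Make one pass. A triple joining distinct atoms of one region replaces their record if it has a larger score.
- **Step_4** Process the nodes $u$ of stage $j$ bottom-up by Lemma 2.1, taking (1) and (2) over the records only. At each $u$, overwrite $\lambda(\alpha)$ by $\mathcal P(u,\alpha)$ for $\alpha\in T(u)$, and save the matchings and maximizing pairs.
- **Step_5** Discard the records. If $j<p$, increase $j$ and go to Step_2. Otherwise run **OLET-DOWN**.

*Theorem 3.1:* For integer demands bounded by $n^{O(1)}$, Algorithm 1 computes $\mathcal G(r)$ and an optimal set of paths in $p$ passes and $O(pn^2+n\mathcal D^2)$ time, using $O(\mathcal D^2h^2\,n^{1+1/(2^p-1)})$ words. On a complete binary tree it uses $O(n^{1+1/(2^p-1)})$ words.

PROOF. Assume inductively that the nodes of stage less than $j$ have been processed correctly. During pass $j$ we then have $\lambda(\alpha)=\mathcal P(a,\alpha)$ on each subtree atom $T(a)$.

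Let $x$ be a child of a node of stage $j$, and let $A\subseteq T(x)$ be an atom. For the values of $\lambda$ used in the pass, $\mathcal P(x,\alpha)-\lambda(\alpha)$ is constant on $A$. This is trivial for a single node and follows from (3) for a subtree. Hence, among the pairs joining two given atoms, their record maximizes the expression in (1) or (2). So Step_4 is correct.

A region with $t$ nodes has at most $t/b_{j-1}$ nodes of stage $j$ at each depth, because their subtrees are disjoint. Every subtree atom is rooted at a child of such a node. The region therefore has $O(\mathcal Dht/b_{j-1})$ atoms. The regions are disjoint and have $t\le b_j$, so the number of records is
$$O(\mathcal D^2h^2\,nb_j/b_{j-1}^2)=O(\mathcal D^2h^2nq).$$
In a complete binary tree, each subtree atom has more than $b_{j-1}/3$ nodes, and these atoms outnumber the nodes of stage $j$. There are then at most $6t/b_{j-1}$ atoms per region, and $O(nq)$ records in all.

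The matching computations take $O(n\mathcal D^2)$ time and space in total. The remaining work takes $O(n^2)$ time per pass and $O(n)$ further words. □

Some restriction on the shape of the tree is necessary. Given an acyclic digraph on $1,\dots,n$ in topological order, use the line $1,\dots,n$ with $w(i,j)=j-i$ for each arc and 0 elsewhere. The gain is $n-1$ exactly when $n$ is reachable from 1. The layered instances of [8] then force $n^{1+\Omega(1/p)}/p^{O(1)}$ bits for every fixed $p$.

## IV. A Family of Hard Traffic Matrices

From now on $T$ is a complete binary tree, so $n=2^{h+1}-1$. Demands are 0 or 1, and are nonzero only between leaves. We write $x$ and $y$ for the left and right children of the node under discussion.

Let $F(u)$ be the set of leaves $\alpha\in T(u)$ with $\mathcal P(u,\alpha)=\mathcal G(u)$. An internal node $u$ **fires** if $w(\alpha,\beta)=1$ for some $\alpha\in F(x)$ and $\beta\in F(y)$. The next lemma is the rule of [6], specialized to binary trees.

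*Lemma 4.1:* If $u$ fires, then $\mathcal G(u)=\mathcal G(x)+\mathcal G(y)+1$ and $F(u)=\emptyset$. Otherwise $\mathcal G(u)=\mathcal G(x)+\mathcal G(y)$ and $F(u)=F(x)\cup F(y)$.

PROOF. In Lemma 2.1, $m_{11}=\mathcal G(x)$ and $m_{22}=\mathcal G(y)$. The integer $m_{12}$ is at most $\mathcal G(x)+\mathcal G(y)+1$, with equality exactly when $u$ fires. This gives $\mathcal G(u)$. By (3), $\mathcal P(u,\alpha)=\mathcal P(x,\alpha)+\mathcal G(y)$ for $\alpha\in T(x)$, and symmetrically for $T(y)$. This gives $F(u)$. □

We place random demands at $p+1$ heights. Put
$$\kappa=\frac{h-1}{2^p-1},\qquad R=2^{h+\kappa},\qquad h_i=1+\lfloor\kappa(2^i-1)\rfloor\quad(0\le i\le p).$$
Then $h_0=1$, $h_p=h$ and $R\ge n^{1+1/(2^p-1)}/8$. The construction assumes $\kappa\ge3$.

The nodes at height $h_i$ above the leaves are the **test nodes of level $i$**. They form a set $V_i$ of size $N_i=2^{h-h_i}$, ordered from left to right. All other internal nodes are **merge nodes**. For $i\ge1$, each child of a node in $V_i$ has $g_i=2^{h_i-h_{i-1}-1}$ descendants in $V_{i-1}$. Since $h_i>\kappa(2^i-1)$ and $h_{i-1}\le1+\kappa(2^{i-1}-1)$, we have

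$$g_i\ge2^{\kappa-2},\qquad N_ig_i^2\ge R/16,\qquad N_{i-1}=2g_iN_i.\tag{4}$$

*Definition 4.1:* The set $\mathcal E(u)$ of **eligible** leaves is $\{u\}$ at a leaf, $\mathcal E(x)\cup\mathcal E(y)$ at a merge node, and $\mathcal E(x)$ at a test node. For each internal node $u$ and each $(\alpha,\beta)\in\mathcal E(x)\times\mathcal E(y)$, the demand $w(\alpha,\beta)$ is 1 if $u$ is a merge node, and an independent uniform bit if $u$ is a test node. All other demands are 0. The random bits of level $i$ form the vector $X_i$.

By Lemma 4.1 and induction, $F(u)\cap\mathcal E(u)$ contains at most one leaf, called the **survivor** of $u$, and the following rules hold.

- A merge node has a survivor precisely when exactly one child has one. It then inherits that survivor.
- A test node fires precisely when both children have survivors and the demand between them is 1. If it fires, it has no survivor. Otherwise it inherits the survivor of its left child, if there is one.

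For a test node $v$, let $z_v\in\{0,1\}$ indicate whether $v$ has a survivor. Let $\nu(v)$ be the survivor of its left child, or the leftmost leaf of $T(v)$ if that child has none. Then $\nu(v)\in\mathcal E(v)$, and $\nu(v)$ is the survivor of $v$ whenever $z_v=1$.

*Definition 4.2:* For $0\le i<p$, a **block** of level $i$ is a set $I=V_i\cap T(u)$, where $u$ has height at least $h_i$ and less than $h_{i+1}$. Maximal blocks are **groups**. The **winner** $\omega(I)$ is the member of $I$ above the survivor of $u$, or $\bot$ if $u$ has none. Put $\chi_I=(-1)^{\sum_{v\in I}z_v}$.

By the merge rule, $I$ has a winner exactly when $\chi_I=-1$. Hence, if a block $J$ has halves $I$ and $I'$, every real function $\phi$ with $\phi(\bot)=0$ satisfies

$$\phi(\omega(J))=\phi(\omega(I))\frac{1+\chi_{I'}}2+\phi(\omega(I'))\frac{1+\chi_I}2.\tag{5}$$

*Definition 4.3:* Let $v\in V_i$ with $i\ge1$, and let $\Gamma_v,\Gamma'_v$ be the left and right groups of level $i-1$ below it. The node $v$ is **live** if both groups have winners. Its **pointer** is $Y_v=(\omega(\Gamma_v),\omega(\Gamma'_v))$ if it is live, and $\bot$ otherwise. Its **table** consists of the $g_i^2$ bits
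$$A_v(a,b)=w(\nu(a),\nu(b)),\qquad(a,b)\in\Gamma_v\times\Gamma'_v.$$
For $v\in V_0$, the table $A_v$ is the single random bit at $v$, and $z_v=1-A_v$.

*Lemma 4.2:* Let $1\le i\le p$.

1) The table entries of level $i$ are distinct bits of $X_i$, at positions determined by $X_0,\dots,X_{i-2}$.
2) The pointers of level $i$ are determined by $X_0,\dots,X_{i-1}$. If $v\in V_i$ is live, then $z_v=1-A_v(Y_v)$. Otherwise $z_v$ is determined by $X_0,\dots,X_{i-1}$.
3) The nodes of $V_i$ are live independently, each with probability at least $1/8$.

PROOF. The survivor of a node depends only on the random bits at test nodes in its subtree. Together with the two rules, this gives Facts 1 and 2 and the independence in Fact 3.

Let $\zeta_i=\Pr[z_v=1]$ for $v\in V_i$, so $\zeta_0=1/2$. Suppose $\zeta_{i-1}\in[1/4,1/2]$. Since $g_i\ge2$, a group of level $i-1$ has a winner with probability
$$t=\tfrac12\big(1-(1-2\zeta_{i-1})^{g_i}\big)\in[3/8,1/2].$$
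So $v$ is live with probability $t^2>1/8$, and $\zeta_i=t-t^2/2\in[1/4,1/2]$. □

## V. A Nearly Matching Lower Bound

The stream lists the fixed demands and then $X_p,X_{p-1},\dots,X_0$, each in a fixed order. We regard the fixed demands as part of the segment $X_p$.

The proof alternates between two steps. If the parities of one level are hard to predict, so are the pointers of the next level (Lemmas 5.2 and 5.3). If those pointers are hard to predict, so are the parities of the entries they select (Lemma 5.4).

Fix a deterministic $p$-pass algorithm with $S$ bits of memory. Put
$$C=p(p+1)S,\qquad\eta=100^{-(p+1)},\qquad\theta=\eta/h.$$
Let $s=O(p)$ be the least power of two with $2e^{-s/64}\le\eta$. In Lemmas 5.1–5.5 we assume that

$$g_i\ge s\quad\text{and}\quad s^2h\,(4C/\theta^2+N_i)\le\eta N_ig_i^2\qquad(1\le i\le p).\tag{6}$$

Record the memory state at the end of every segment in every pass. For $1\le i\le p$, let $\tau_i$ be this record through the end of segment $X_i$ in pass $i$. Let $\tau_0$ be empty. Each $\tau_i$ has at most $C$ bits. Define
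$$W_i=(\tau_i,(X_j)_{j\ne i}),\qquad Q_i=(\tau_i,X_0,\dots,X_{i-2}).$$
By Lemma 4.2, once $W_i$ is fixed, $z_v$ is a function of $A_v$ for each $v\in V_i$.

*Lemma 5.1:* Let $1\le i\le p$.

1) $W_{i-1}$ determines $Q_i$, and $W_p$ determines the output.
2) The joint distribution $\mu_i$ of the tables of level $i$, conditioned on $W_i$, depends only on $Q_i$.
3) Its entropy deficiency $\Delta_i=N_ig_i^2-H(\mu_i)$ satisfies $\mathbb E\Delta_i\le C$.

PROOF. Between the ends of $\tau_{i-1}$ and $\tau_i$, the algorithm does not read $X_{i-1}$. After the end of $\tau_p$, it does not read $X_p$. This proves Fact 1.

Each recorded state is a function of the preceding state and one $X_j$. Fixing $\tau_i$ thus imposes a separate condition on each $X_j$, so the $X_j$ remain independent. The distribution of $X_i$ given $W_i$ therefore depends only on $\tau_i$. Fact 2 now follows from Lemma 4.2(1).

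Given $X_0,\dots,X_{i-2}$, the tables are uniform. Conditioning further on $\tau_i$ lowers their expected entropy by at most $C$. This proves Fact 3. □

*Definition 5.1:* A block $I$ of level $i<p$ is **inner** if $|I|\ge s$ and $I$ is a half of a block $J$. Its **context** consists of the tables of $J\setminus I$ and of all nodes of $V_i$ to the left of $J$.

For $i\ge1$, regard the tables of $I$ as one binary vector $A_I$. Let $\Lambda_I$ be the span of the vectors whose bias for $A_I$ given the context, computed under $\mu_i$, exceeds $\theta$. Let $y_I$ be the indicator vector of the entries $(v,Y_v)$ with $v\in I$ live. The inner block $I$ is **bad** if $y_I\in\Lambda_I$. No block of level 0 is bad.

Let $U_i$ be the union of the bad blocks of level $i$, and put $\varepsilon_i=\mathbb E|U_i|/N_i$.

Note that $Q_i$ determines $\Lambda_I$, and $W_i$ determines which blocks are bad. For $i\ge1$, Lemma 4.2(2) gives $\chi_I=\pm(-1)^{\langle y_I,A_I\rangle}$, with a sign determined by $W_i$. So, for fixed $W_i$, every inner block $I$ that is not bad satisfies

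$$\mathbb E[\xi\,\chi_I\mid W_i]\le\theta\quad\text{for every }[0,1]\text{-valued function }\xi\text{ of its context}.\tag{7}$$

This also holds at level 0, where the $z_v$ are independent and uniform given $W_0$.

*Lemma 5.2:* Let $\Gamma$ be a group of level $i<p$. Let $\phi:\Gamma\to[0,1]$ be determined by $W_i$ and the tables of level $i$ to the left of $\Gamma$, and put $\phi(\bot)=0$. Then
$$\mathbb E\,\phi(\omega(\Gamma))\le\mathbb E\min\Big\{1,\frac s{|\Gamma|}\sum_{v\in\Gamma}\phi(v)\Big\}+\rho(\Gamma),$$
where $\rho(\Gamma)=2\,\mathbb E|U_i\cap\Gamma|/|\Gamma|+\eta$.

PROOF. Fix $W_i$. For each block $J\subseteq\Gamma$ with $|J|\ge s$, put $f(J)=|J|\,\mathbb E[\phi(\omega(J))\mid W_i]$. We show by induction on $|J|$ that

$$f(J)\le s\sum_{v\in J}\mathbb E[\phi(v)\mid W_i]+2|U_i\cap J|+\theta|J|\log|J|.\tag{8}$$

If $|J|=s$, use $\phi(\omega(J))\le\sum_{v\in J}\phi(v)$. Otherwise the halves $I,I'$ of $J$ are inner. If one of them is bad, then $f(J)\le|J|\le2|U_i\cap J|$.

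Suppose neither is bad. The value $\phi(\omega(I))$ is a function of the context of $I'$, and $\phi(\omega(I'))$ is a function of the context of $I$. By (5) and (7),
$$f(J)\le f(I)+f(I')+\theta|J|,$$
which completes the induction.

Now take $J=\Gamma$ in (8), divide by $|\Gamma|$, and average over $W_i$. Since $\theta\log|\Gamma|\le\eta$, this proves the lemma without the truncation at 1. To obtain the truncation, consider the event $s\sum_v\phi(v)\ge|\Gamma|$. Replace $\phi$ by zero on this event and apply the bound just proved. The event itself contributes at most its probability. □

*Lemma 5.3:* Let $1\le i\le p$. For each $v\in V_i$, let $B_v\subseteq\Gamma_v\times\Gamma'_v$ be determined by $Q_i$ and the pointers of level $i$ to the left of $v$. If $\mathbb E\sum_v|B_v|\le h(4C/\theta^2+N_i)$, then
$$\frac1{N_i}\sum_{v\in V_i}\Pr[Y_v\in B_v]\le4\varepsilon_{i-1}+3\eta.$$

PROOF. By Lemma 5.1(1), $B_v$ is determined by $W_{i-1}$ and the tables of level $i-1$ to the left of $\Gamma_v$. The same is true of the function
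$$\psi(a)=\min\Big\{1,\frac s{g_i}\,\big|\{b:(a,b)\in B_v\}\big|\Big\},\qquad\psi(\bot)=0.$$

Apply Lemma 5.2 to $\Gamma'_v$, with $\phi(b)$ the indicator of $(\omega(\Gamma_v),b)\in B_v$. This is allowed because $\Gamma_v$ lies to the left of $\Gamma'_v$. Then apply it to $\Gamma_v$ with $\psi$. We obtain
$$\Pr[Y_v\in B_v]\le\mathbb E\,\psi(\omega(\Gamma_v))+\rho(\Gamma'_v)\le\frac{s^2}{g_i^2}\,\mathbb E|B_v|+\rho(\Gamma_v)+\rho(\Gamma'_v).$$

Average over $v$. The first term contributes at most $\eta$, by (6). The groups partition $V_{i-1}$ and $N_{i-1}=2g_iN_i$, so the other two terms contribute $4\varepsilon_{i-1}+2\eta$. □

*Lemma 5.4:* For $1\le i<p$, we have $\varepsilon_i\le64\varepsilon_{i-1}+49\eta$.

PROOF. We first bound the dimensions of the spaces $\Lambda_I$. Fix $Q_i$ and compute entropies under $\mu_i$. For a block $J$, put
$$\delta_J=|J|g_i^2-H(A_J\mid\text{tables to the left of }J).$$
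By the chain rule, the $\delta_J$ over the blocks of any one size sum to $\Delta_i$. If $I$ is an inner half of $J$, the chain rule also gives $|I|g_i^2-H(A_I\mid\text{context})\le\delta_J$. Lemma 2.2 therefore yields, for each size $t$ of inner blocks,

$$\sum_{|I|=t}\dim\Lambda_I\le4\Delta_i/\theta^2.\tag{9}$$

Next we turn these spaces into lists. For an inner block $I$ and $v\in I$, let $B_{v,I}$ consist of the entries $e\in\Gamma_v\times\Gamma'_v$ for which some vector of $\Lambda_I$

- agrees with $y_I$ on the tables of $I$ to the left of $v$, and
- equals the unit vector at $e$ on the table of $v$.

This list is determined by $Q_i$ and the pointers to the left of $v$.

Take the vectors of $\Lambda_I$ that vanish to the left of $v$, and project them onto the table of $v$. Let $d_{v,I}$ be the dimension of the resulting space. Rank–nullity, applied from left to right, gives $\sum_{v\in I}d_{v,I}=\dim\Lambda_I$. The unit vectors indexed by $B_{v,I}$ lie in one coset of this space and are affinely independent. Hence $|B_{v,I}|\le d_{v,I}+1$.

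Put $B_v=\bigcup_{I\ni v}B_{v,I}$. There are at most $h$ block sizes, so (9) and Lemma 5.1(3) give $\mathbb E\sum_v|B_v|\le h(4C/\theta^2+N_i)$. Call $v$ *exposed* if $Y_v\in B_v$. By Lemma 5.3, the expected fraction of exposed nodes in $V_i$ is at most $4\varepsilon_{i-1}+3\eta$.

Call an inner block $I$ *thin* if fewer than $|I|/16$ of its nodes are live. By Lemma 4.2(3) and the Chernoff bound, this has probability at most $e^{-|I|/64}$. The expected fraction of $V_i$ covered by thin blocks is thus at most $\sum_{j\ge0}e^{-2^js/64}\le\eta$.

Every live node of a bad block $I$ is exposed, as witnessed by $y_I$ itself. So in a bad block that is not thin, at least $1/16$ of the nodes are exposed. The maximal bad blocks partition $U_i$. Summing over them gives
$$\varepsilon_i\le16(4\varepsilon_{i-1}+3\eta)+\eta.\qquad\square$$

*Lemma 5.5:* For every guess determined by $W_p$, the probability that $r$ is live and the guess differs from $A_r(Y_r)$ exceeds $1/20$.

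PROOF. Since $\varepsilon_0=0$, Lemma 5.4 gives
$$\varepsilon_{p-1}\le49\eta\,(64^{p-1}-1)/63\le10^{-4}.$$
Let $B_r$ be the set of entries $e$ with $|\mathbb E_{\mu_p}(-1)^{A_r(e)}|>\theta$. It is determined by $Q_p$, and $|B_r|\le2\Delta_p/\theta^2$ by Lemma 2.2. Lemma 5.3 therefore gives $\Pr[Y_r\in B_r]<10^{-3}$.

Fixing $W_p$ fixes the guess, $Y_r$ and $B_r$. If $r$ is live and $Y_r\notin B_r$, the guess is wrong with conditional probability at least $(1-\theta)/2$. The probability in the statement is thus at least $(1/8-10^{-3})(1-\theta)/2>1/20$. □

*Theorem 5.1:* There is an absolute constant $c$ with the following property. Let $T$ be a complete binary tree with $n\ge3$ nodes, and let $p\ge1$. Consider a randomized $p$-pass algorithm with $S\ge1$ bits of memory, either for computing $\mathcal G(r)$ or for finding an optimal set of paths. If it succeeds with probability at least $2/3$ on every stream of 0/1 demands, then
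$$S\ \ge\ \frac{n^{1+1/(2^p-1)}}{c^{\,p}\log^3n}.$$

PROOF. We first show that $S+n>R/(c_1^ph^3)$ for a sufficiently large absolute constant $c_1$. Suppose not. Then $2^\kappa\ge R/n\ge c_1^p$, so $\kappa\ge3$, and $g_i\ge s$ by (4). The left side of the second inequality in (6) is at most $2^{O(p)}h^3(S+n)$, while its right side is at least $\eta R/16$. For large $c_1$, condition (6) therefore holds even for a fixed constant number of copies of the algorithm run in parallel.

*Computing the gain.* If $r$ is live, Lemma 4.1 gives $A_r(Y_r)=\mathcal G(r)-\mathcal G(x)-\mathcal G(y)$. The last two terms are determined by $X_0,\dots,X_{p-1}$. So a correct output, together with these vectors, reveals $A_r(Y_r)$.

*Finding the paths.* Here we add demands to the segment $X_p$. For the children $x,y$ of $r$ and each $(\alpha,\beta)\in\mathcal E(x)\times\mathcal E(y)$, set $w(\alpha,\beta^+)=1-w(\alpha,\beta)$, where $\beta^+$ is the sibling of $\beta$. Note that $\beta^+\notin\mathcal E(y)$, since all nodes of height 1 are test nodes. The new demands are functions of $X_p$ and change nothing below $r$, so Lemmas 5.1–5.5 still apply.

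By Lemma 4.1, $\beta^+\in F(y)$ exactly when $\beta\in F(y)$. Suppose $r$ is live, and let $\alpha,\beta$ be the survivors of its children. Then exactly one pair in $F(x)\times F(y)$ has demand 1. It is $(\alpha,\beta)$ if $A_r(Y_r)=1$, and $(\alpha,\beta^+)$ otherwise. Every optimal solution earns $\mathcal G(x)+\mathcal G(y)+1$ and must therefore join this pair by its path through $r$. Again a correct output reveals $A_r(Y_r)$.

In either case, take the majority of the guesses from a constant number of independent copies. The probability that $r$ is live and the majority is wrong is then at most $1/20$. By averaging, the random bits can be fixed so that this remains true over the input distribution. The guess of the resulting deterministic algorithm is determined by $W_p$, which contradicts Lemma 5.5.

It remains to remove the additive term $n$. Let two players hold subsets of the $2^{h-2}$ subtrees that have four leaves. In each of her subtrees, the first player places a unit demand between the first and third leaves. In each of his, the second player places one between the second and fourth leaves. These two paths share a link, so the gain is the size of the union of the two subsets.

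By exchanging memory states and $O(\log n)$ further bits, the players can evaluate the output and decide whether their subsets are disjoint. Set disjointness needs a linear number of bits of bounded-error communication [10], so $2pS+O(\log n)=\Omega(n)$. Hence $S+n=O(pS)$, which is also trivially true for bounded $n$. The theorem follows from $R\ge n^{1+1/(2^p-1)}/8$ and $h\le\log n$. □

*Corollary 5.1:* Fix $a\ge2$. On complete binary trees with polynomially bounded integer demands, the least number of passes in which **OLET** can be solved with $O(n\log^an)$ bits is
$$\log\log n-\log\log\log n\pm O(1).$$
This holds for deterministic and for bounded-error randomized algorithms, and also for 0/1 demands.

PROOF. If $2^p-1\ge\log n/\log\log n$, then Theorem 3.1 uses $O(n\log^2n)$ bits.

For the converse we may assume $p\le\log\log n$, so that $c^p=\log^{O(1)}n$. Theorem 5.1 then forces $n^{1/(2^p-1)}\le\log^{O(1)}n$. This gives $2^p=\Omega(\log n/\log\log n)$. □

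## VI. Conclusions

The information saved by the algorithm of Xue *et al.* allows the processed height of a complete binary tree to be roughly doubled in each pass over the demands. We have shown that, for adversarial order, no exact algorithm does substantially better. For every $p\le\log\log n$, the required memory is $n^{1+1/(2^p-1)}$ up to a fixed power of $\log n$. With near-linear memory, the required number of passes is determined up to an additive constant.

Our lower bound does not address approximate solutions, randomly ordered demands, or the $n\mathcal D^2$ term in the running time. We also leave open the exact power of $\log n$ in the tradeoff.
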